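# Random projections for minimum sum-of-squares clustering with side constraints on the centers

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies random projections for the k-means problem when side constraints involve the centers as well as the assignment. We allow any condition on the assignment, on the distances among the $k$ centers and $q$ fixed anchors, and on the costs of $g$ groups of points. With high probability, a $\gamma$-approximate solution of the projected formulation lifts to a $(1+O(\epsilon))\gamma$-approximate solution of the original one. Assignment constraints hold exactly, and the others hold up to a factor $1+O(\epsilon)$. If these other constraints are upper bounds, $O(\epsilon^{-2}\ln(kg+q))$ dimensions suffice. If they are arbitrary, and possibly nonconvex, $e^{O(1/\sqrt\epsilon)}\ln(kg+q)$ dimensions suffice, provided the original space has at least this dimension. Neither bound depends on the number of points. For guarantees covering all constraints at once, the first bound is optimal when $\epsilon\ge k^{-0.49}$. The second is optimal up to the constant in the exponent when $\epsilon$ is small, $k$ is large and auxiliary point variables are allowed.

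**Keywords** k-means, side constraints, random projections, Lagrangian duality.

## 1 Introduction

Clustering divides a collection of objects into a few classes of mutually similar ones. When the objects are vectors, the usual criterion is the following.

> **Minimum Sum-of-Squares Clustering (MSSC).** Given $P=\{p_1,\dots,p_n\}\subset\mathbb R^m$ and an integer $k$, find an assignment $x:[n]\to[k]$ and centers $y_1,\dots,y_k\in\mathbb R^m$ minimizing
> $$f(x,y)=\sum_{i\le n}\|p_i-y_{x(i)}\|^2.$$

Liberti and Manca [14] approach the MSSC by mathematical programming, so that side constraints can be added, and shrink the formulation by a Random Projection (RP). Their main result [14, Thm. 4.12] says that a $\gamma$-approximate clustering of the projected data is a $\phi(\delta,\gamma)$-approximate clustering of $P$, where $\delta$ is the additive error of the RP. The factor satisfies $\phi(\delta,\gamma)\ge(3+2\sqrt\gamma)^2\ge25$ for $0<\delta<1$, and the theorem is stated without side constraints.

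The best published bound we know is due to Makarychev, Makarychev and Razenshteyn [16]: $O(\epsilon^{-2}\ln(k/\epsilon))$ dimensions preserve the cost of every partition within a factor $1+\epsilon$. This covers constraints on $x$. It does not cover constraints on $y$, such as the balls that must contain the centers in the experiments of [14].

We prove a guarantee for constraints on both $x$ and $y$, using the same RPs as [14]. Let $\nu=kg+q$, where $g$ counts the groups of points whose costs are constrained (including $P$ itself) and $q$ counts the anchors. Our contributions are:

- the factor $e^{2\epsilon}\gamma$ in dimension $O(\epsilon^{-2}\ln\nu)$, for arbitrary assignment constraints and upper bounds on distances and group costs, the latter being met within a factor $e^{2\epsilon}$ (Thm. 4.6(a));
- the same guarantee for arbitrary conditions on distances and group costs, in dimension $d=e^{O(1/\sqrt\epsilon)}\ln\nu$, when $m\ge d$ (Thm. 4.6(b), which also treats auxiliary point variables);
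- exact feasibility for upper bounds on distances, when group costs are unconstrained, by a data-dependent map with $k+q$ more dimensions (Cor. 4.7);
- lower bounds showing that the gap between the first two results is real (Sect. 5).

For the plain MSSC, the first result removes the term $\ln(1/\epsilon)$ from the bound of [16]. Our main concern, however, is the constrained problem.

Sect. 2 recalls RPs and earlier work. Sect. 3 gives the formulation and its Lagrangian function. Sect. 4 proves the approximation guarantees, and Sect. 5 the lower bounds.

## 2 Preliminary notions

Vector norms are Euclidean unless marked otherwise, and inequalities between vectors are componentwise. The symbols $C,C_0,C_1,C_2$ denote universal constants.

### 2.1 Random projections

As in [14, Thm. 4.2], an RP is a $d\times m$ matrix $T=T'/\sqrt d$ whose rows $T'_h$ are independent and isotropic, with $\|\langle T'_h,u\rangle\|_{\psi_2}\le K$ for all unit vectors $u$. Let
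$$\Delta(u,v)=\langle Tu,Tv\rangle-\langle u,v\rangle .$$
For a unit vector $u$, $\Delta(u,u)$ is an average of $d$ independent centered variables of sub-exponential norm $O(K^2)$. Bernstein's inequality [20, Thm. 2.8.1] gives
$$\mathsf{Prob}(|\Delta(u,u)|\ge t)\le2\exp\big(-C^{-1}d\min(t^2/K^4,\,t/K^2)\big).$$
Integrating this tail and polarizing, we obtain, for all unit vectors $u,v$ and all $\ell\ge1$,
$$\big(\mathbb E|\Delta(u,v)|^\ell\big)^{1/\ell}\le CK^2\big(\sqrt{\ell/d}+\ell/d\big).\tag{1}$$
We use no other property of $T$.

### 2.2 Application of RPs to the MSSC

The Johnson-Lindenstrauss Lemma (JLL) [10] preserves all partition costs in dimension $O(\epsilon^{-2}\ln n)$. Boutsidis, Zouzias and Drineas [4] obtained the factor $2+\epsilon$ in dimension $O(k/\epsilon^2)$. Cohen et al. [7] improved it to $1+\epsilon$, and obtained $9+\epsilon$ in dimension $O(\epsilon^{-2}\ln k)$. The factor $1+\epsilon$ with logarithmic dependence on $k$ is due to [2], with an additional $\ln\ln n$ term, and to [16]. A different approach, through coresets, is given in [6].

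Less is known when the centers are restricted. Jiang et al. [9] consider centers drawn from a finite candidate set. Their bounds involve its cardinality or a doubling dimension. They also show that a dimension-reducing linear map cannot preserve the cost of all center sets if the centers are projected along with the data.

## 3 A formulation with distance constraints

Besides $P$, the parameters are *anchors* $a_1,\dots,a_q\in\mathbb R^m$, with $q\ge0$, and nonempty *groups* $G_1=[n]$ and $G_2,\dots,G_g\subseteq[n]$. The variables are an assignment $x$ and points $y_1,\dots,y_N\in\mathbb R^m$, with $N\ge k$. The first $k$ points are the centers and any others are auxiliary. Let $D(x,y)$ be the vector with entries
$$\sum_{i\in G_h}\|p_i-y_{x(i)}\|^2\ \ (h\le g),\qquad\|y_j-y_{j'}\|^2\ \ (j<j'\le N),\qquad\|y_j-a_l\|^2\ \ (j\le N,\ l\le q).$$
Its first entry is $f(x,y)$. For an arbitrary set $\mathcal F$ of pairs $(x,c)$, with $c$ a nonnegative vector, we consider
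$$\mathsf{val}(P,\mathcal F)=\inf\{f(x,y)\mid(x,D(x,y))\in\mathcal F\}.\tag{2}$$
As in [14, Eq. (8) and (11)], the centers are not tied to the centroids. Clusters may be empty unless $\mathcal F$ forbids it.

We call $\mathcal F$ *monotone* if $(x,c)\in\mathcal F$ and $0\le c'\le c$ imply $(x,c')\in\mathcal F$. Must-link, cannot-link and cardinality constraints are monotone. So are centers in balls or in unions of balls, maximum distances between centers, and group budgets. Minimum separation between centers, exclusion balls and prescribed distances are not.

The relaxation of $\mathcal F$ with tolerance $\epsilon$ is
$$\mathcal F_\epsilon=\{(x,c')\mid e^{-\epsilon}c\le c'\le e^\epsilon c\text{ for some }(x,c)\in\mathcal F\}.$$
Note that $(\mathcal F_\epsilon)_\epsilon\subseteq\mathcal F_{2\epsilon}$, and that $\mathcal F_\epsilon=\mathcal F$ if $\mathcal F$ only restricts $x$. If $\mathcal F$ is monotone, so is $\mathcal F_\epsilon$, and $(x,c')\in\mathcal F_\epsilon$ whenever $0\le c'\le e^\epsilon c$ for some $(x,c)\in\mathcal F$.

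The *projected formulation* is Eq. (2) with data $Tp_i$, anchors $Ta_l$ and variables $z_j\in\mathbb R^d$. Its quantities carry a tilde. Thus a ball around $a_l$ becomes a ball around $Ta_l$.

### 3.1 The Lagrangian function

Fix $x$. For a vector $\lambda$ of multipliers, let
$$Q(\lambda)=\inf_y\langle\lambda,D(x,y)\rangle .$$
The quadratic part of $\langle\lambda,D(x,y)\rangle$ is $\sum_{j,j'}H(\lambda)_{jj'}\langle y_j,y_{j'}\rangle$. The symmetric $N\times N$ matrix $H(\lambda)$ is linear in $\lambda$ and is the same in both formulations.

If $\lambda>0$ then $H(\lambda)\succ0$, because all variables are joined to each other and at least one is joined to a data point. In particular, the sum of the entries of $D(x,y)$ is coercive in $y$. Whenever $H(\lambda)\succ0$, appending zero coordinates to the data and anchors does not change $Q(\lambda)$.

We say that the two formulations are *$\delta$-close* if
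$$(1+\delta)^{-1}Q(\lambda)\le\tilde Q(\lambda)\le(1+\delta)Q(\lambda)\quad\text{for all }x\text{ and all }\lambda>0.$$
This relation is symmetric.

### 3.2 Removing the point variables

Introduce a *data terminal* $t=(h,i)$ for each $h\le g$ and $i\in G_h$. It has position $p_t=p_i$, center $j(t)=x(i)$ and weight $w_t=\lambda_h$. Introduce also one terminal for each anchor, positioned at that anchor.

**Lemma 3.1** *For every $x$ and $\lambda>0$ there is a matrix $\Sigma\succeq0$, indexed by the terminals and independent of their positions, such that $Q(\lambda)=\sum_{t,t'}\Sigma_{tt'}\langle p_t,p_{t'}\rangle$. Moreover:*

*(i) the rows of $\Sigma$ sum to zero, and $\omega_{tt'}:=-\Sigma_{tt'}\ge0$ for $t\ne t'$;*

*(ii) on data terminals, $\Sigma_{tt'}=\sqrt{w_tw_{t'}}\,(I-W)_{tt'}$, where $W$ has nonnegative entries, $0\preceq W\preceq I$ and $\|W\|_F^2\le k$.*

*Proof* The function $\langle\lambda,D\rangle$ is the quadratic form of the Laplacian
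$$\begin{pmatrix}L_0&-B\\-B^\top&H\end{pmatrix}$$
of a weighted graph on the terminals and the variables. Here $L_0$ is diagonal and $B$ has nonnegative entries. Minimizing over $y$ gives the Schur complement $\Sigma=L_0-BH^{-1}B^\top\succeq0$.

Since $H\succ0$ has nonpositive off-diagonal entries, $H^{-1}$ has nonnegative entries. Together with $H\mathbf 1=B^\top\mathbf 1$ and $L_0\mathbf 1=B\mathbf 1$, this proves (i).

The formula in (ii) holds with $W_{tt'}=\sqrt{w_tw_{t'}}\,(H^{-1})_{j(t)j(t')}$. This matrix is nonnegative and positive semidefinite, and its rank is at most $k$. From $\Sigma\succeq0$ we get $W\preceq I$, hence $\|W\|_F^2\le k$. □

The properties of $W$ resemble the constraints of the Peng-Wei relaxation of the MSSC [18].

## 4 Approximating reformulations

We first show that an RP makes the two formulations close. We then show that closeness lets us move solutions from either formulation to the other.

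### 4.1 Applicability of known results

The theorem of [16] concerns partitions with unconstrained centers. In Eq. (2), the centers are displaced by the constraints and coupled to each other. Applying the JLL to the data and anchors, followed by Kirszbraun's extension theorem [12], handles monotone constraints, but in dimension $O(\epsilon^{-2}\ln(n+q))$. It gives no control on lower bounds.

The outer bi-Lipschitz extensions of Mahabadi et al. [15] do control lower bounds. Their general theorem loses a factor 3 in the distances, and again requires all distances in $P$ to be preserved. Our RP has too few rows for that.

### 4.2 Projecting the Lagrangian function

The proof below splits the data into optimal centers and residuals, an idea taken from [7].

**Proposition 4.1** *Let $0<\delta\le1$, $0<\beta\le1/4$ and $d\ge CK^4\delta^{-2}\ln(\nu/\beta)$. With probability at least $1-\beta$, the two formulations are $\delta$-close for every $N\ge k$.*

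*Proof* For each group, fix an optimal unconstrained MSSC solution with $k$ centers. For a data terminal $t$, let $b_t$ be the center serving it in the solution for its group, and let $r_t=p_t-b_t$. For an anchor, let $b_t=p_t$ and $r_t=0$. The $b_t$ take at most $\nu$ values. Write $u_t=r_t/\|r_t\|$ when $r_t\ne0$; terms with $r_t=0$ are omitted wherever $u_t$ appears.

Let $\mathcal V$ be the set of normalized nonzero differences $b_t-b_{t'}$. Let $\mathcal P$ consist of the following probability measures on the unit sphere:

- the point mass at each $v\in\mathcal V$;
- for each group with nonzero optimal cost, the measure giving $u_t$ mass proportional to $\|r_t\|^2$, as $t$ ranges over the terminals of the group.

Then $|\mathcal P|\le\nu^2$, and $\mathcal P$ does not depend on $T$, $x$, $\lambda$ or $N$.

Put $\ell=\ln(2\nu^4/\beta)\ge2$ and $\tau=\delta/48$. For $C$ large, the right-hand side of Eq. (1) is at most $\tau/e$. By Markov's inequality and a union bound, with probability at least $1-2\nu^4e^{-\ell}=1-\beta$ we have
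$$\int|\Delta(u,u)|^\ell d\pi(u)\le\tau^\ell,\qquad\iint|\Delta(u,v)|^\ell d\pi(u)\,d\pi'(v)\le\tau^\ell\tag{3}$$
for all $\pi,\pi'\in\mathcal P$. These inequalities extend to convex combinations of members of $\mathcal P$. The rest of the proof is deterministic.

Fix $x$ and $\lambda>0$. Write $Q=Q(\lambda)$ and $R^2=\sum_tw_t\|r_t\|^2$. No choice of $k$ centers serves a group at less than its optimal cost, so $R^2\le Q$.

Let $\|\cdot\|_\Sigma$ be the seminorm that $\Sigma$ defines on families of vectors. By Lemma 3.1(ii), $\|r\|_\Sigma\le R$. Hence $\|b\|_\Sigma\le\|p\|_\Sigma+\|r\|_\Sigma\le2\sqrt Q$. Also,
$$\tilde Q-Q=\sum_{t,t'}\Sigma_{tt'}\big(\Delta(b_t,b_{t'})+2\Delta(r_t,b_{t'})+\Delta(r_t,r_{t'})\big).$$
We bound the three sums separately. If $R=0$, only the first is present. Otherwise let $\pi_t=w_t\|r_t\|^2/R^2$. The measure $\pi$ giving $u_t$ mass $\pi_t$ is a convex combination of members of $\mathcal P$.

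1. By Lemma 3.1(i), the first sum equals $\sum_{t<t'}\omega_{tt'}\Delta(b_t-b_{t'},b_t-b_{t'})$. By Eq. (3) for point masses, its absolute value is at most $\tau\|b\|_\Sigma^2\le4\tau Q$.

2. Let $Z(u)=\max_{v\in\mathcal V}|\Delta(u,v)|$, with $Z=0$ if $\mathcal V$ is empty. By Eq. (3), $\int Z^\ell d\pi\le\nu^2\tau^\ell\le(e\tau)^\ell$. For a data terminal, $\sum_{t'\ne t}\omega_{tt'}=\Sigma_{tt}\le w_t$. The Cauchy-Schwarz inequality gives
$$\begin{aligned}\Big|\sum_{t,t'}\Sigma_{tt'}\Delta(r_t,b_{t'})\Big|&=\Big|\sum_t\sum_{t'\ne t}\omega_{tt'}\Delta(r_t,b_t-b_{t'})\Big|\\&\le\Big(\sum_tw_t\|r_t\|^2Z(u_t)^2\Big)^{1/2}\sqrt2\,\|b\|_\Sigma\\&\le2\sqrt2\,e\tau R\sqrt Q\le8\tau Q.\end{aligned}$$

3. By Lemma 3.1(ii), the third sum equals
$$R^2\Big(\sum_t\pi_t\Delta(u_t,u_t)-\sum_{t,t'}W_{tt'}\sqrt{\pi_t\pi_{t'}}\,\Delta(u_t,u_{t'})\Big).$$
The first term in parentheses has absolute value at most $\tau$. The weights $W_{tt'}\sqrt{\pi_t\pi_{t'}}$ are nonnegative, and their total is at most 1 because $W\preceq I$. By Hölder's inequality and then Cauchy-Schwarz, the second term has absolute value at most
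$$\Big(\sum_{t,t'}W_{tt'}\sqrt{\pi_t\pi_{t'}}\,|\Delta(u_t,u_{t'})|^{\ell/2}\Big)^{2/\ell}\le\big(\|W\|_F\,\tau^{\ell/2}\big)^{2/\ell}\le k^{1/\ell}\tau\le e\tau .$$

Altogether $|\tilde Q-Q|\le(4+16+1+e)\tau Q\le\delta Q/2$, which implies $\delta$-closeness. □

### 4.3 Lifting solutions

Lemmata 4.2, 4.4 and 4.5 also hold with the two formulations exchanged. They are existence statements for a fixed $x$. The first uses the duality between extension problems and weighted energies, as in [1].

**Lemma 4.2** *If the formulations are $\delta$-close, then for all $x,z$ there is $y\in(\mathbb R^m)^N$ with $D(x,y)\le(1+\delta)\tilde D(x,z)$.*

*Proof* Let $c=\tilde D(x,z)$, and let $\mathcal K$ be the set of vectors that dominate $D(x,y)$ for some $y$. This set is convex because the entries of $D$ are convex, and closed by coercivity.

If $(1+\delta)c\notin\mathcal K$, strict separation gives $\lambda\ge0$ with $Q(\lambda)>(1+\delta)\langle\lambda,c\rangle$. Since $Q$ is nondecreasing, we may increase $\lambda$ slightly so that $\lambda>0$. This contradicts $Q(\lambda)\le(1+\delta)\tilde Q(\lambda)\le(1+\delta)\langle\lambda,c\rangle$. □

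Lower bounds produce negative multipliers, about which closeness says nothing directly. We reach them by analytic continuation. The representation of an energy as an analytic function of a weight is familiar from the theory of composite materials [3]. The next polynomial is a Fejér kernel, of the kind used in semi-iterative methods [5].

**Lemma 4.3** *Let $J\ge1$ be an integer and $\zeta_0=J^2/(1+J^2)$. There is a polynomial $\chi$ of degree at most $2J-2$, whose coefficients have absolute sum at most $2\cdot7^{2J}$, such that*
$$\frac{\zeta_0}{1-\zeta_0s}\le\chi(s)\le\frac1{1-s}\qquad(0\le s<1).$$

*Proof* Let $\mathsf{Ch}_i$ be the $i$-th Chebyshev polynomial, and set
$$\Theta(s)=\frac{1-\mathsf{Ch}_{2J}(2s-1)}{8J^2(1-s)},\qquad\chi(s)=\frac{1-\Theta(s)}{1-s}.$$
For $s=\cos^2\vartheta$ we have
$$\Theta(s)=\cos^2(J\vartheta)\,\frac{\sin^2(J\vartheta)}{J^2\sin^2\vartheta}.$$
Thus $\Theta(1)=1$, and both functions are polynomials. Moreover $0\le\Theta\le\cos^2(J\vartheta)$ and $J^2(1-s)\Theta\le\sin^2(J\vartheta)$. Adding these gives $0\le\Theta\le1/(1+J^2(1-s))$, which is the claimed pair of inequalities.

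By the Chebyshev recurrence, the coefficients of $\mathsf{Ch}_i(2s-1)$ have absolute sum at most $7^i$. Division by $1-s$ replaces coefficients by partial sums, so it multiplies this quantity by at most $2J$. We obtain $7^{2J}/(2J)$ for $\Theta$, and $2J+7^{2J}\le2\cdot7^{2J}$ for $\chi$. □

**Lemma 4.4** *Let the formulations be $\delta$-close, with $0<\delta\le1$. Let $J\ge1$ be an integer and $\theta=4\cdot42^{2J}\sqrt\delta$. For all $x,z$ there is $y\in(\mathbb R^{m+N})^N$ with*
$$(1-\theta-2J^{-2})\,\tilde D(x,z)\le D(x,y)\le(1+\theta)\,\tilde D(x,z).$$

*Proof* The set $\mathcal K=\{D(x,y)\mid y\in(\mathbb R^{m+N})^N\}$ is closed by coercivity. It is also convex. Indeed, for $0\le\alpha\le1$ the points
$$\big(\alpha y_j+(1-\alpha)y'_j,\ \sqrt{\alpha(1-\alpha)}\,(y_j-y'_j)\big)$$
realize $\alpha D(x,y)+(1-\alpha)D(x,y')$, and an isometry fixing $\mathbb R^m$ moves them into $\mathbb R^{m+N}$.

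Let $c=\tilde D(x,z)$, and suppose that $\mathcal K$ misses the box in the statement. Strict separation gives $\lambda=\lambda^+-\lambda^-$ with
$$\inf_{\mathcal K}\langle\lambda,\cdot\rangle>\langle\lambda,c\rangle+2J^{-2}\langle\lambda^-,c\rangle+\theta S,\qquad S:=\langle|\lambda|,c\rangle.\tag{4}$$
The infimum is finite, so $H(\lambda)\succeq0$. After adding a small positive multiple of $\mathbf 1$ to $\lambda$, we may assume that Eq. (4) still holds, that $H(\lambda)\succ0$, and that no entry of $\lambda$ vanishes. The infimum then equals $Q(\lambda)$.

Put $\lambda(\zeta)=|\lambda|-2\zeta\lambda^-$, so that $\lambda(1)=\lambda$ and $\lambda(\zeta)>0$ for $\zeta<1/2$. Let $F(\zeta)=Q(\lambda(\zeta))$ and $\tilde F(\zeta)=\tilde Q(\lambda(\zeta))$. In suitable affine coordinates $v$ for $y$,
$$\langle|\lambda|,D\rangle=F(0)+\|v\|^2,\qquad2\langle\lambda^-,D\rangle=\|v_0+Av\|^2$$
for some vector $v_0$ and matrix $A$. Taking $v=0$ shows that $\|v_0\|^2\le2F(0)$. Since $H(\lambda)\succ0$, the operator norm of $A$ is less than 1. Minimizing over $v$ gives, for real $\zeta\le1$,
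$$F(\zeta)=F(0)-\zeta\,v_0^\top(I-\zeta AA^\top)^{-1}v_0=F(0)-\int\frac{\zeta}{1-\zeta s}\,d\rho(s).\tag{5}$$
Here $\rho$ is a positive, finitely supported measure on $[0,1)$ of mass at most $2F(0)$. The same formula holds for $\tilde F$, with a measure $\tilde\rho$ of mass at most $2\tilde F(0)$.

We have $\tilde F(0)\le S$ and $F(0)\le\tilde F(0)+\delta S\le2S$. By Eq. (5), $E=F-\tilde F$ extends analytically to the unit disc, and $|E|\le3F(0)+3\tilde F(0)\le9S$ for $|\zeta|\le1/2$. On the real interval $(-1/2,1/2)$, closeness gives $|E|\le\delta\tilde F\le9\delta S$.

In either half of the disc $|\zeta|<1/2$, the harmonic measure of the real diameter is
$$\mathsf{hm}(\zeta)=1-\frac2\pi\Big|\arg\frac{1+2\zeta}{1-2\zeta}\Big|.$$
For $|\zeta|=1/6$ it is at least $1-\frac4\pi\arcsin\frac13>\frac12$. The two-constants theorem [19, Sect. 4.3], which is the maximum principle for $\ln|E|$, gives $|E|\le9S\delta^{\mathsf{hm}(\zeta)}\le9S\sqrt\delta$ on that circle.

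The coefficient of $\zeta^{i+1}$ in $E$ is $-\int s^i\,d(\rho-\tilde\rho)$. By Cauchy's estimate, its absolute value is at most $9\cdot6^{i+1}S\sqrt\delta$. With $\chi$ from Lemma 4.3, it follows that
$$\Big|\int\chi\,d(\rho-\tilde\rho)\Big|\le3\cdot42^{2J}S\sqrt\delta .$$
Using the two inequalities of that lemma, we obtain
$$Q(\lambda)=F(1)\le F(0)-\int\chi\,d\rho\le\tilde F(0)-\int\chi\,d\tilde\rho+\theta S\le\tilde F(\zeta_0)+\theta S.$$
Finally,
$$\tilde F(\zeta_0)\le\langle\lambda(\zeta_0),c\rangle=\langle\lambda,c\rangle+2(1-\zeta_0)\langle\lambda^-,c\rangle,$$
and $1-\zeta_0\le J^{-2}$. This contradicts Eq. (4). □

The extra coordinates are compressed in [15] by a second RP. Here we use one to add them back into the original coordinates. Let
$$m_0=\lceil C_0\epsilon^{-2}\ln(N+\nu)\rceil .$$

**Lemma 4.5** *Let $0<\epsilon\le1/2$ and $m\ge m_0$. For all $x$ and $y\in(\mathbb R^{m+N})^N$ there is $y'\in(\mathbb R^m)^N$ with $e^{-\epsilon/2}D(x,y)\le D(x,y')\le e^{\epsilon/2}D(x,y)$.*

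*Proof* Let $\mu_{hj}$ be the centroid of the points of $G_h$ assigned to $j$, when there are any. Each entry of $D$ is a nonnegative constant plus a nonnegative combination of the squared norms of the vectors $y_j-y_{j'}$, $y_j-a_l$ and $y_j-\mu_{hj}$. There are at most $(N+\nu)^2$ such vectors.

Let $\Gamma$ be an $m\times N$ matrix of independent Gaussians with mean 0 and variance $1/m$. The map $v=(v',v'')\mapsto v'+\Gamma v''$ fixes $\mathbb R^m$ and changes $\|v\|^2$ by
$$2\langle v',\Gamma v''\rangle+\big(\|\Gamma v''\|^2-\|v''\|^2\big).$$
By the Gaussian and chi-squared tail bounds, this exceeds $\epsilon\|v\|^2/4$ in absolute value with probability at most $4e^{-\epsilon^2m/C}$. For $C_0$ large, a union bound shows that some $\Gamma$ works for all our vectors. □

### 4.4 Approximation guarantees

We can now state the main result.

**Theorem 4.6** *Let $0<\epsilon\le1/2$, $0<\beta\le1/4$ and $\nu=kg+q$, and let $T$ be an RP as in Sect. 2.1. Consider either of the following cases.*

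*(a) $\mathcal F$ ranges over the monotone sets, and $d\ge CK^4\epsilon^{-2}\ln(\nu/\beta)$.*

*(b) $\mathcal F$ ranges over all sets, $d\ge K^4e^{C/\sqrt\epsilon}\ln(\nu/\beta)$ and $m\ge m_0$. If $d<m_0$, the projected data and anchors are padded with zeros to dimension $m_0$.*

*With probability at least $1-\beta$, the following hold simultaneously for all such $\mathcal F$:*

*(i) $\mathsf{val}(TP,\mathcal F_\epsilon)\le e^\epsilon\,\mathsf{val}(P,\mathcal F)$;*

*(ii) for every $(x,z)$ feasible in the projected formulation with $\mathcal F_\epsilon$, there is $y\in(\mathbb R^m)^N$ such that $(x,D(x,y))\in\mathcal F_{2\epsilon}$ and $f(x,y)\le e^\epsilon\tilde f(x,z)$.*

*In particular, if $(x,z)$ is $\gamma$-approximate for the projected formulation with $\mathcal F_\epsilon$, then*
$$f(x,y)\le e^{2\epsilon}\gamma\,\mathsf{val}(P,\mathcal F).$$

*Proof* In case (a), apply Prop. 4.1 with $\delta=\epsilon$. By Lemma 4.2, each solution of either formulation has a counterpart in the other, with the same assignment, whose vector $D$ is larger by a factor at most $e^\epsilon$.

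In case (b), take $J=\lceil4/\sqrt\epsilon\rceil$ and $\delta=(\epsilon/32)^2\,42^{-4J}$. Then $\theta=\epsilon/8$, $2J^{-2}\le\epsilon/8$ and $\delta^{-2}=e^{O(1/\sqrt\epsilon)}$, so Prop. 4.1 applies. By Lemmata 4.4 and 4.5, each solution of either formulation has a counterpart in the other, with the same assignment, whose vector $D$ agrees with its own within factors $e^{\pm\epsilon}$.

In both cases, moving the feasible solutions of the original formulation proves (i). Moving $(x,z)$ and using $(\mathcal F_\epsilon)_\epsilon\subseteq\mathcal F_{2\epsilon}$ proves (ii). □

Without auxiliary points, that is for $N=k$, the bound in (b) implies $d\ge m_0$ when $C$ is large. No padding is then needed, and the assumption on $m$ follows from $m\ge d$.

Once $x$ is known, the lifting involves no integer variables. In case (a) it is a convex quadratically constrained program. In case (b) it is a semidefinite program followed by the Gaussian map of Lemma 4.5.

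For upper bounds on distances, the tolerance can be removed by keeping a few directions intact. The use of leading singular vectors for this purpose follows [7,8].

**Corollary 4.7** *Let $g=1$, and let $\mathcal F$ be monotone and place no restriction on the entry $f$ of $D$. Let $V$ be spanned by the anchors and the top $k$ left singular vectors of the $m\times n$ matrix $P$. Map each vector $p=p^V+p^\perp$ to $(p^V,Tp^\perp)$, where $d\ge CK^4\epsilon^{-2}\ln((k+1)/\beta)$ and $\epsilon,\beta$ are as above.*

*With probability at least $1-\beta$, the resulting formulation, with the same $\mathcal F$ and dimension at most $k+q+d$, has the same feasible assignments as the original. Each of its $\gamma$-approximate solutions lifts to an exactly feasible $e^{3\epsilon}\gamma$-approximate solution.*

*Proof* Write $\mathsf{val}=\mathsf{val}(P,\mathcal F)$. By the Eckart-Young theorem, $\|P^\perp\|_F^2$ is at most the unconstrained MSSC optimum, hence at most $\mathsf{val}$. Apply Prop. 4.1 with $\delta=\epsilon$ to the data $P^\perp$ and the single anchor 0.

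Given a solution $(x,z)$ with $z=(z^V,z')$, Lemma 4.2 lifts $z'$ to some $y'$. We may take $y'$ in $V^\perp$ by orthogonal projection. Set $y=z^V+\alpha y'$ with $\alpha=e^{-\epsilon/2}$. No distance between variables, or from a variable to an anchor, is larger for $y$ than for $z$. So feasibility is preserved. Since $p^\perp-\alpha y'=\alpha(p^\perp-y')+(1-\alpha)p^\perp$, the triangle inequality gives
$$\sqrt{f(x,y)}\le\sqrt{\tilde f(x,z)}+\tfrac\epsilon2\|P^\perp\|_F .$$

The same construction works in the other direction, with error $\frac\epsilon2\|TP^\perp\|_F$. Lemma 4.2, applied to the solution with all variables at the anchor 0, shows that $\|TP^\perp\|_F^2\le e^\epsilon\|P^\perp\|_F^2$. The projected optimum is therefore at most $(1+\epsilon)^2\,\mathsf{val}$. For a $\gamma$-approximate $(x,z)$ we get $\sqrt{f(x,y)}\le(1+3\epsilon/2)\sqrt{\gamma\,\mathsf{val}}$. □

This corollary covers all three constraint families tested in [14], with $q=k$.

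## 5 Lower bounds on the dimension

The bounds in this section apply to any replacement of the data by points of $\mathbb R^d$, linear or not. They concern guarantees that hold for all constraint sets at once, as in Thm. 4.6.

### 5.1 Monotone constraints

The dimension in Thm. 4.6(a) is optimal for $\epsilon\ge k^{-0.49}$, by an observation made in [16] for partitions. Take $n=k$ and require zero cost, with one point in each cluster. With suitable upper bounds on the distances between centers, (i) and (ii) force all squared distances in $P$ to be preserved within $e^{\pm2\epsilon}$. In this range of $\epsilon$, Larsen and Nelson [13] give $k$-point sets for which this requires $d=\Omega(\epsilon^{-2}\ln k)$.

The term $q$ in Cor. 4.7 is also necessary. Put $q\ge3$ anchors at the vertices of a regular simplex, and consider balls around them whose radius is the circumradius of a facet. Any $q-1$ of the balls meet, but all $q$ do not. By Helly's theorem, no family of balls in $\mathbb R^{q-2}$ behaves in this way.

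### 5.2 Arbitrary constraints

Let $P=\{0,e_1,\dots,e_{n-1}\}$, $k\ge n$, $g=1$ and $q=0$. After a translation, let $0,u_1,\dots,u_{n-1}\in\mathbb R^d$ be the images of these points, and let $U$ be the matrix with columns $u_i$.

We call the images *$(\epsilon,N)$-liftable* if, for all $x$ and $z\in(\mathbb R^d)^N$, there is $y$ in some Euclidean space containing $P$ such that $D(x,y)$ is within factors $e^{\pm\epsilon}$ of $\tilde D(x,z)$. Applied to singletons $\mathcal F$, conclusion (ii) of Thm. 4.6 implies $(2\epsilon,N)$-liftability.

Suppose the images are $(\epsilon,N)$-liftable, with $\epsilon\le1/2$. Let $\mathcal Z\subset\mathbb R^d$ contain them, with $|\mathcal Z|+n\le N$. Give each image its own center, at zero cost, and let the other variables enumerate $\mathcal Z$. Lifting yields a map $\varphi$ on $\mathcal Z$ that preserves squared distances within $e^{\pm\epsilon}$, with $\varphi(0)=0$ and $\varphi(u_i)=e_i$.

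For coefficients with zero sum, we have the identity
$$\Big\|\sum_i\alpha_iv_i\Big\|^2=-\sum_{i<j}\alpha_i\alpha_j\|v_i-v_j\|^2.$$
Apply it to the points $0,v,v',\alpha v+\alpha'v'$ and to their images under $\varphi$. If these points lie in $\mathcal Z$ and $|\alpha|,|\alpha'|\le1$, we get
$$\|\varphi(\alpha v+\alpha'v')-\alpha\varphi(v)-\alpha'\varphi(v')\|^2\le C_1\epsilon\,(\|v\|^2+\|v'\|^2).\tag{6}$$

The next proof uses the doubling argument for almost linear maps, as in [11]. The scale $e^{1/\sqrt\epsilon}$ already appears in the one-dimensional lower bound of [15, Thm. 1.3].

**Proposition 5.1** *There is a universal $\kappa>0$ with the following property. If $\epsilon\le\kappa$, $n=k\ge e^{1/\sqrt\epsilon}$, and the images are $(\epsilon,N)$-liftable for every $N$, then $d\ge e^{\kappa/\sqrt\epsilon}\ln k$.*

*Proof* Let $M$ be a power of 2, chosen below, and let $\mathcal Z=\{US\mid S\in\mathbb Z^{k-1},\ \|S\|_1\le M\}$. The map $\psi(v)=(\varphi(v)-\varphi(-v))/2$ is odd and 2-Lipschitz, and it satisfies Eq. (6). Also $\|\psi(u_i)-e_i\|=O(\sqrt\epsilon)$, by Eq. (6) for $\varphi$ with $\alpha=-1$, $\alpha'=0$.

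Let $S_t$ be a sum of $2^t\le M$ independent uniform draws from $\{\pm e_1,\dots,\pm e_{k-1}\}$. Then $\mathbb E\|US_t\|^2\le2^te^\epsilon$, and $\psi(US_t)-S_t$ has mean zero by symmetry. Put
$$\eta_t^2=2^{-t}\,\mathbb E\|\psi(US_t)-S_t\|^2.$$
Splitting $S_{t+1}$ into two independent halves and using Eq. (6) gives $\eta_{t+1}\le\eta_t+O(\sqrt\epsilon)$. Thus $\eta_t\le C_2(t+1)\sqrt\epsilon$, where we take $C_2\ge1$.

Choose the largest $t$ with $C_2(t+1)\sqrt\epsilon\le1/20$, and set $M=2^t$ and $S=S_t$. For $\kappa$ small, $M\ge22e^{\kappa/\sqrt\epsilon}$ and $k\ge2^{14}M^3$.

With probability at least $1/2$, both $\|\psi(US)-S\|\le\sqrt M/10$ and $\|US\|\le3\sqrt M$. Cover the ball of radius $3\sqrt M$ by $121^d$ balls of radius $\sqrt M/20$. Two such outcomes whose images lie in the same small ball are within distance $\sqrt M/2$ of each other. Hence some outcome $S^0$ satisfies
$$\mathsf{Prob}\big(\|S-S^0\|\le\sqrt M/2\big)\ge\tfrac12\,121^{-d}.$$

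Call a draw *repeated* if its coordinate belongs to the support of $S^0$ or to an earlier draw. Given the earlier draws, this has probability at most $4M/k$. With $s$ repeated draws, $\|S-S^0\|^2\ge M-2s$. The event above therefore requires $s\ge3M/8$, and its probability is at most $2^M(4M/k)^{3M/8}\le k^{-M/4}$. It follows that $k^{M/4}\le2\cdot121^d$, whence $d\ge(M\ln k)/22$. □

Prop. 5.1 uses many auxiliary points. Without them, we can still exclude a polynomial bound by assuming the main theorem of the preprint [17], which is as follows.

*There is a quantum circuit of size and width polynomial in $s$, made of Hadamard gates, $\pi/8$ gates and their inverses, CNOT gates and Boolean oracle calls, with this property: for every unitary on $s$ qubits, some oracle makes the circuit implement its channel within diamond norm $1/2$.*

Nothing else in this paper depends on that statement.

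**Proposition 5.2** *Assume the statement above. For all large $s$ there are $\epsilon\ge s^{-C}$ and $n\le k\le2^{s^C}$, with $n=2^s+1$, such that no images in dimension $d\le2^s/4$ are $(\epsilon,k)$-liftable. Thus no bound polynomial in $1/\epsilon$ and $\ln k$ suffices in Thm. 4.6(b), even for $N=k$.*

*Proof* Let $M=2^s$. Apply the statement to an orthogonal matrix that sends the row space of $U$ into the first $d$ coordinates. Separating real and imaginary parts, write the circuit as $O=O_L\cdots O_1$. Here $L=s^{O(1)}$, and each $O_t$ is real orthogonal of order $2^{s^{O(1)}}$, with at most two nonzero entries in each row and column.

Let $X$ be the coordinate inclusion of $\mathbb R^M$ that initializes the ancillas. Let $\Pi$ be the coordinate projection onto the event that the output register holds one of the first $d$ basis states. The circuit reproduces probabilities within $1/4$. The input states $U^\top U/\|U\|_F^2$ and $I/M$ therefore give
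$$\|\Pi OXU^\top\|_F^2\ge\tfrac34\|U\|_F^2,\qquad\|\Pi OX\|_F^2\le d+M/4\le M/2.$$

Let $\mathcal Z$ consist of 0 and the rows of the matrices $O_t\cdots O_1XU^\top$ for $0\le t\le L$. Choose $k=2^{s^{O(1)}}$, independent of $U$, with $k\ge|\mathcal Z|+n$. Suppose $\varphi$ exists, and let $\Phi_t$ be obtained by applying it to the rows of the $t$-th matrix. Then $\Phi_0=X$ up to zero columns, and $\|U\|_F^2$ is within $e^{\pm\epsilon}$ of $M$. By Eq. (6), $\|\Phi_t-O_t\Phi_{t-1}\|_F=O(\sqrt{\epsilon M})$. Consequently
$$e^{-\epsilon}\sqrt{3M/4}\le\|\Pi\Phi_L\|_F\le\sqrt{M/2}+O(L\sqrt{\epsilon M}).$$
This is false when $\epsilon$ is a small enough constant multiple of $L^{-2}$. □

## 6 Conclusion

We extended the RP guarantee of [14] to side constraints on assignments, distances and group costs, and lowered its factor from at least 25 to $(1+O(\epsilon))\gamma$. For fixed $\epsilon$, the projected data need only $O(\ln(kg+q))$ features. The price is a small tolerance on the metric constraints, which Cor. 4.7 removes for upper bounds on distances.

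The dependence on $\epsilon$ is quadratic for monotone constraints, and exponential in $1/\sqrt\epsilon$ in general. Its exact order without auxiliary points remains open. Our results are theoretical, and we have not tested the projected formulations computationally.

## References

1. Ball, K.: Markov chains, Riesz transforms and Lipschitz maps. Geometric and Functional Analysis **2**, 137–172 (1992)
2. Becchetti, L., Bury, M., Cohen-Addad, V., Grandoni, F., Schwiegelshohn, C.: Oblivious dimension reduction for k-means: Beyond subspaces and the Johnson-Lindenstrauss lemma. In: STOC (2019)
3. Bergman, D.: The dielectric constant of a composite material: A problem in classical physics. Physics Reports **43**, 377–407 (1978)
4. Boutsidis, C., Zouzias, A., Drineas, P.: Random projections for k-means clustering. In: NIPS (2010)
5. Brakhage, H.: On ill-posed problems and the method of conjugate gradients. In: Inverse and Ill-Posed Problems. Academic Press (1987)
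6. Charikar, M., Waingarten, E.: The Johnson-Lindenstrauss lemma for clustering and subspace approximation: From coresets to dimension reduction. arXiv:2205.00371
7. Cohen, M., Elder, S., Musco, C., Musco, C., Persu, M.: Dimensionality reduction for k-means clustering and low rank approximation. In: STOC (2015)
8. Feldman, D., Schmidt, M., Sohler, C.: Turning big data into tiny data. In: SODA (2013)
9. Jiang, S.H.-C., Krauthgamer, R., Sapir, S., Silwal, S., Yue, D.: Dimension reduction for clustering: The curious case of discrete centers. In: ITCS (2026). arXiv:2509.07444
10. Johnson, W., Lindenstrauss, J.: Extensions of Lipschitz mappings into a Hilbert space. Contemporary Mathematics **26**, 189–206 (1984)
11. Kalton, N.: A remark on quasi-isometries. Proceedings of the AMS **131**, 1225–1231 (2003)
12. Kirszbraun, M.: Über die zusammenziehende und Lipschitzsche Transformationen. Fundamenta Mathematicae **22**, 77–108 (1934)
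13. Larsen, K.G., Nelson, J.: Optimality of the Johnson-Lindenstrauss lemma. In: FOCS (2017)
14. Liberti, L., Manca, B.: Side-constrained minimum sum-of-squares clustering: Mathematical Programming and random projections. Manuscript
15. Mahabadi, S., Makarychev, K., Makarychev, Y., Razenshteyn, I.: Nonlinear dimension reduction via outer bi-Lipschitz extensions. In: STOC (2018). arXiv:1811.03591
16. Makarychev, K., Makarychev, Y., Razenshteyn, I.: Performance of Johnson-Lindenstrauss transform for k-means and k-medians clustering. In: STOC (2019). arXiv:1811.03195
17. OpenAI: Polynomial-time unitary synthesis from a Boolean oracle. Preprint, github.com/openai/math (2026)
18. Peng, J., Wei, Y.: Approximating k-means-type clustering via semidefinite programming. SIAM Journal on Optimization **18**, 186–205 (2007)
19. Ransford, T.: Potential Theory in the Complex Plane. CUP, Cambridge (1995)
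20. Vershynin, R.: High-Dimensional Probability. CUP, Cambridge (2018)
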